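# The Jacobi Condition and the Width of the Optimality Tube in Infinite Horizon Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** We study strong local optimality of a normal extremal of an infinite horizon control problem. The maximized Hamiltonian is assumed to have a second order expansion along the extremal, but it need not be concave. If a Riccati inequality is solvable on each bounded interval, the extremal is optimal in a tube of continuous positive width. If the accessory system is controllable beyond every time, this condition is also necessary, and it is equivalent to the Jacobi condition. We then assume a discount rate $\rho>0$, uniform bounds, uniform controllability and an adjoint tending to zero, and we estimate the width of the tube through the rate $\gamma_*$ at which Jacobi fields spread from the initial point. For Hamiltonians with uniformly Lipschitz second derivatives, the Jacobi condition and $\gamma_*>\rho/3$ give a tube of constant width, and no weaker condition on the accessory problem does. The threshold $\rho/2$ characterizes quadratic growth, as well as solvability of a strict Riccati inequality in a weighted Sobolev space. For periodic accessory problems we find the sharp smoothness under which the Jacobi condition alone gives a constant width.

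## 1 Introduction

Growth and resource models with increasing returns lead to infinite horizon control problems whose Hamiltonian is not concave in the state. An extremal of such a problem need not be optimal. One therefore asks whether it is optimal among the trajectories in some tube around it, and how wide that tube may be.

Pickenhain and Lykina [14] carried the duality of Klötzler [10] over to problems in weighted Sobolev spaces. Their main result [14, Theorem 3] uses a linear dual function. It gives optimality in a tube of unspecified width, provided that a strict Legendre condition holds, the state Hessian of the maximized Hamiltonian is negative definite, and several integrability conditions place the adjoint in a weighted space. They left open the use of quadratic dual functions, for lack of conditions ensuring that the Hessian $Q$ is bounded by a multiple of the density $\nu$.

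Later conditions of Arrow and Mangasarian type, such as those of Tauchnitz [16] and Belyakov [1], also assume concavity. On a finite horizon, concavity can be replaced by a Riccati inequality, see Zeidan [17] and Maurer and Pickenhain [12]. Sorger [15] gave sufficient conditions for stationary states of nonconcave discounted problems. In the infinite horizon calculus of variations, Blot and Hayek derived necessary conditions from conjugate points [2] and sufficient conditions from fields of extremals [3]. Casas and Kunisch [4] treat discounted parabolic problems under a strict second order condition.

We give conditions that are both necessary and sufficient, for extremals with arbitrary time dependence.

- Under the smoothness assumption (A1), Theorem 1 removes the concavity and integrability hypotheses of [14]. Under the controllability assumption (A2), it shows that optimality in some tube is equivalent to the Jacobi condition.
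- Under the uniformity assumption (A3), Theorem 2 gives an explicit exponential rate for the width. If the remainder of the Hamiltonian has order $p>2$, it identifies the Jacobi condition together with $\gamma_*>\rho/p$ as the weakest second order condition that guarantees a constant width. Its case $p=2$ gives an exact condition for the bound on $Q$ sought in [14].
- Theorem 3 treats periodic accessory problems under (A3) and a sharp logarithmic modulus of smoothness.

These results apply to extremals whose second variation is not coercive and whose Riccati inequality has no solution on the half-axis.

Several of our tools are classical. Lemma 1 belongs to disconjugacy theory [5], broken Jacobi fields come from Morse theory [13], and one step of Theorem 2 is Datko's argument [6]. The linear part of the case $p=2$ has counterparts in the nonautonomous frequency theorem [9] and in Eberlein's work on geodesic flows [7]. Scalar autonomous functionals with an exponential weight and a borderline quadratic part occur in the variational theory of travelling fronts [11].

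Sections 2 and 3 contain the problem and the optimality criteria. Section 4 treats the accessory problem, and Section 5 compares it with the nonlinear problem. The main results and two examples are in Section 6.

## 2 Problem Formulation

We minimize

$$J(x,u)=\int_0^\infty f(t,x(t),u(t))\,\nu(t)\,dt \tag{1}$$

subject to

$$\dot x(t)=g(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\qquad x(0)=x_0\in\mathbb R^n. \tag{2}$$

The set $U\subset\mathbb R^l$ is nonempty and compact, and $\nu$ is continuous and positive. The functions $f,g$ are measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets. A *process* is a solution of (2) with $x$ locally absolutely continuous and $u$ measurable.

Our sufficiency statements allow all processes in the tube as competitors. Our necessity proofs use only processes that agree with the reference process for large $t$. The results therefore remain true if the problem is posed in the weighted spaces of [14].

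We write $\|\cdot\|_I$ for the essential supremum norm on an interval $I$, and $\|\cdot\|_\infty$ when $I=[0,\infty)$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 The Hamiltonian near an Extremal

Let

$$\mathcal H(t,x,y)=\max_{v\in U}\big\{-f(t,x,v)+\nu(t)^{-1}y^Tg(t,x,v)\big\}.$$

Throughout, we fix a process $(x^*,u^*)$ and a locally absolutely continuous function $y$ such that $u^*(t)$ attains the maximum in $\mathcal H(t,x^*(t),y(t))$ for almost all $t$. Put

$$h(t,\xi,\eta)=\mathcal H(t,x^*+\xi,y+\nu\eta)-\mathcal H(t,x^*,y)-\eta^T\dot x^*+\nu^{-1}\dot y^T\xi . \tag{3}$$

The canonical equations say that the gradient of $h$ in $w=(\xi,\eta)$ vanishes at $w=0$. We compare $h$ with a quadratic form

$$h_2(t,\xi,\eta)=\tfrac12\eta^TR(t)\eta+\eta^TA(t)\xi-\tfrac12\xi^TW(t)\xi, \tag{4}$$

where $A$, $R=R^T\ge0$ and $W=W^T$ are measurable and locally bounded. The following is a standing assumption.

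**(A1)** For each compact interval $I$ there is $r_I>0$ such that $h(t,\cdot)$ is $C^1$ on $\{|w|<r_I\}$ for almost all $t\in I$, and

$$\omega_I(r):=\int_Ie(t,r)\,dt\to0\quad(r\to0),\qquad e(t,r):=\sup_{0<|w|\le r}\frac{|\nabla_w(h-h_2)(t,w)|}{|w|}.$$

It implies $|(h-h_2)(t,w)|\le e(t,r)|w|^2$ for $|w|\le r<r_I$.

*Remark.* Suppose that $f,g$ and their derivatives in $(x,u)$ up to order two are continuous, and that $y$ solves the adjoint equation. Suppose also that $u^*$ is continuous and is, for each $t$, the unique maximizer, interior to $U$ and satisfying the strict Legendre condition. The implicit function theorem then gives (A1), with

$$W=-\partial^2_{xx}\mathcal H,\qquad A=\nu\,\partial^2_{yx}\mathcal H,\qquad R=\nu^2\partial^2_{yy}\mathcal H .$$

More generally, (A1) follows by dominated convergence if $\nabla_wh(t,\cdot)$ is Lipschitz near $0$, locally uniformly in $t$, and for almost all $t$ vanishes and is differentiable at $0$. This allows junctions with the boundary of $U$.

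## 3 Local Optimality Criteria

For a process $(x,u)$ we write $\xi=x-x^*$ and

$$\Delta(T)=\int_0^T\big(f(t,x,u)-f(t,x^*,u^*)\big)\nu\,dt,\qquad \underline\Delta=\liminf_{T\to\infty}\Delta(T).$$

**Definition 1.** Let $\delta:[0,\infty)\to(0,\infty)$ be continuous. The process $(x^*,u^*)$ is *optimal in the tube of width $\delta$* if $\underline\Delta\ge0$ for every process with $|\xi(t)|\le\delta(t)$ for all $t$.

When the integrals (1) converge, optimality in some tube is the strong local optimality of [14, Definition 2] (criterion L1), with continuity of $\delta$ added. Some requirement of this kind is needed, since an arbitrary positive $\delta$ can leave $x^*$ as the only trajectory in the tube.

*Remark.* Each sufficiency statement below gives $\underline\Delta>0$ for $x\ne x^*$. For $x=x^*$, the maximum condition gives $\Delta(T)\ge0$ for all $T$. So we also obtain overtaking optimality in the tube (criterion L2 of [14]).

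## 4 The Accessory Problem

### 4.1 The Jacobi Condition

A *variation* is a pair $(\zeta,\eta)$, with $\eta$ measurable and locally bounded, that solves the first equation in

$$\dot\zeta=A\zeta+R\eta,\qquad \Omega_I(\zeta)=\frac12\int_I(\eta^TR\eta+\zeta^TW\zeta)\,\nu\,dt. \tag{5}$$

The second formula defines the second variation on $I$. It depends only on $\zeta$, because $R\eta$ determines $\eta^TR\eta$. We omit the index when $I=[0,\infty)$. Let $Z$ be the space of variations on $[0,\infty)$ with $\zeta(0)=0$ and bounded support.

A *Jacobi field* is a variation with $\frac d{dt}(\nu\eta)=\nu(W\zeta-A^T\eta)$. For a Jacobi field $(\zeta,\eta)$ and any variation $\tilde\zeta$, the bilinear form associated with $\Omega$ satisfies

$$\Omega_{[a,b]}(\zeta,\tilde\zeta)=\tfrac12\big[\nu\eta^T\tilde\zeta\big]_a^b. \tag{6}$$

Matrix functions called $Q$ are always symmetric and locally absolutely continuous. We put

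$$\mathcal R(Q)=\dot Q+QA+A^TQ+\nu^{-1}QRQ-\nu W. \tag{7}$$

Differentiating $\zeta^TQ\zeta$ shows that every variation satisfies

$$\Omega_{[a,b]}(\zeta)=\tfrac12\big[\zeta^TQ\zeta\big]_a^b+\frac12\int_a^b\big(\nu\,\sigma^TR\sigma-\zeta^T\mathcal R(Q)\zeta\big)dt,\qquad\sigma=\eta-\frac{Q\zeta}{\nu}. \tag{8}$$

We use the Jacobi condition and a Riccati condition in the following forms.

**(Jac)** $\Omega(\zeta)\ge0$ for all $\zeta\in Z$.

**(Ric)** For each $T>0$ there is a $Q$ on $[0,T]$ with $\mathcal R(Q)\le0$ almost everywhere.

In (Ric), no relation between the solutions for different $T$ is required.

Let $\Phi$ be the transition matrix of $A$. We call $I=[a,b]$ *controllable* if

$$\Gamma_I=\int_a^b\Phi(b,t)R(t)\Phi(b,t)^Tdt$$

is positive definite. In that case any two end values are joined by a variation with $\eta=\Phi(b,\cdot)^T\lambda$, and every larger interval is controllable. Moreover, a Jacobi field with $\zeta=0$ on $I$ vanishes identically. Indeed, on $I$ it has $\nu\eta=\Phi(b,\cdot)^T\lambda$ and $R\eta=0$, so $\lambda=0$.

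**(A2)** For each $a\ge0$, some interval $[a,b]$ is controllable.

**Lemma 1.** *(Ric) implies (Jac). If (A2) and (Jac) hold, then $\Omega(\zeta)>0$ for every $\zeta\in Z$ with $\zeta\not\equiv0$, and $\mathcal R(Q)=0$ has a solution on each $[0,T]$.*

*Proof.* The first assertion follows from (8).

Assume (A2) and (Jac). Let $\zeta\in Z$ vanish beyond $T$ and satisfy $\Omega(\zeta)=0$, and choose a controllable interval $[T,b]$. By (Jac), $\Omega_{[0,b]}(\zeta,\tilde\zeta)=0$ whenever $\tilde\zeta(0)=\tilde\zeta(b)=0$. Hence there is $\lambda\in\mathbb R^n$ with $2\Omega_{[0,b]}(\zeta,\tilde\zeta)=\lambda^T\tilde\zeta(b)$ for all variations with $\tilde\zeta(0)=0$.

Solve $\dot\psi=\nu W\zeta-A^T\psi$, $\psi(b)=\lambda$. Integration by parts gives $\int_0^b(\nu\eta-\psi)^TR\tilde\eta\,dt=0$ for all bounded $\tilde\eta$. So $(\zeta,\psi/\nu)$ is a Jacobi field with $\zeta=0$ on $[T,b]$, and therefore $\zeta\equiv0$.

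Now fix $T$ and a controllable interval $[T,b]$. Let $(X_b,Y_b/\nu)$ be the matrix Jacobi field with $X_b(b)=0$ and $Y_b(b)=\mathrm{Id}$. Suppose $X_b(t)v=0$ for some $t\le T$. The function equal to $X_bv$ on $[t,b]$ and to zero elsewhere lies in $Z$, and its second variation is zero by (6). It therefore vanishes, and $v=0$.

Thus $Q=Y_bX_b^{-1}$ is defined on $[0,T]$. It is symmetric because $X_b^TY_b-Y_b^TX_b$ is constant and vanishes at $b$. Differentiation gives $\mathcal R(Q)=0$. □

### 4.2 The Spreading Rate

The quantitative results need a uniform version of our assumptions.

**(A3)** We have $\nu(t)=e^{-\rho t}$ with $\rho>0$, the matrices $A,R,W$ are bounded, and $y(t)\to0$ as $t\to\infty$. For some $\tau>0$, the intervals $I_k=[k\tau,(k+1)\tau]$, $k\ge0$, satisfy

$$\Gamma_{I_k}\ge c\,\mathrm{Id},\qquad r_{I_k}\ge c,\qquad \omega(r):=\sup_k\omega_{I_k}(r)\to0\quad(r\to0).$$

This implies (A2). The condition $y\to0$ holds for the adjoints considered in [14], since there $y$ and $\dot y$ are integrable. We write $\nu_k=\nu(k\tau)$.

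Let $(X,Y/\nu)$ be the matrix Jacobi field with $X(0)=0$ and $Y(0)=\mathrm{Id}$.

**Lemma 2.** *Assume (A3) and (Jac). There is a constant $C$, independent of $T$ and $k$, with the following properties.*

*(a) Every solution of $\mathcal R(Q)=0$ on $[0,T]$ satisfies $|Q|\le C\nu$ on $[\tau,T-2\tau]$. Each $I_k$ carries a solution with $|Q|\le C\nu$.*

*(b) $X(t)$ is invertible for $t\ge\tau$. On $[\tau,\infty)$, the matrix $P=YX^{-1}$ satisfies $\mathcal R(P)=0$ and $|P|\le C\nu$.*

*(c) On $I_k$ there is exactly one Jacobi field with given end values $z,z'$ of $\zeta$. It satisfies $\|(\zeta,\eta)\|_{I_k}\le C(|z|+|z'|)$.*

*Proof.* Let $t\in I_k$ with $k\ge1$, and let $v\in\mathbb R^n$. By (A3) there are variations leading from $0$ to $v$ on $[(k-1)\tau,t]$ and from $v$ to $0$ on $[t,(k+2)\tau]$, each with second variation at most $C\nu(t)|v|^2$.

(a) Inserting these two variations in (8) gives $\pm v^TQ(t)v\le C\nu(t)|v|^2$. Lemma 1 supplies solutions on arbitrarily long intervals. On $I_0$ we fix any one of them.

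(b) Invertibility, symmetry and the equation follow as in Lemma 1. By (6) and (Jac), $\frac12v^TP(t)v$ is the least value of $\Omega_{[0,t]}$ over variations from $0$ to $v$. The first variation above bounds it from above. Appending the second one to the minimizer and using (Jac) bounds it from below.

(c) Write $I_k=[a,b]$, take $Q$ from (a), and divide $\nu$ and $Q$ by $\nu_k$. Put $F=A+RQ/\nu$. For a Jacobi field, $\psi=\nu\eta-Q\zeta$ satisfies

$$\dot\psi=-F^T\psi,\qquad \dot\zeta=F\zeta+R\psi/\nu .$$

For every variation $(\tilde\zeta,\tilde\eta)$ we have $\frac d{dt}(\psi^T\tilde\zeta)=\psi^TR(\tilde\eta-Q\tilde\zeta/\nu)$. Apply this first to a variation from $0$ to $\psi(b)$ of size at most $C|\psi(b)|$, and then to $\zeta$ itself. We obtain

$$|\psi(b)|^2\le C\int_a^b\psi^TR\psi\,dt\le C|\psi(b)|\,(|z|+|z'|).$$

Gronwall's inequality gives the stated bound. The map from the $2n$-dimensional space of Jacobi fields to their end values is thus injective, and hence bijective. □

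**Definition 2.** Under (A3) and (Jac), the *spreading rate* is

$$\gamma_*=\sup\Big\{\gamma\in\mathbb R:\ \sup_{\tau\le s\le t}e^{\gamma(t-s)}\,|X(s)X(t)^{-1}|<\infty\Big\}. \tag{9}$$

This is the lower Bohl exponent of the Jacobi fields with $\zeta(0)=0$. It is finite, since $\dot X=(A+RP/\nu)X$ has bounded coefficients on $[\tau,\infty)$.

## 5 Duality Estimates

For a solution $(x,u)$ of the state equation with $u(t)\in U$, put

$$\ell=f(t,x,u)-f(t,x^*,u^*)-\nu^{-1}\tfrac d{dt}(y^T\xi).$$

Every process satisfies

$$\Delta(T)=\int_0^T\ell\,\nu\,dt+y(T)^T\xi(T). \tag{10}$$

By (3) and the maximum condition, for almost all $t$ and all $\eta\in\mathbb R^n$,

$$\ell\ge\eta^T\dot\xi-h(t,\xi,\eta). \tag{11}$$

Equality holds if $u(t)$ attains the maximum in $\mathcal H(t,x,y+\nu\eta)$.

In the next two lemmas, $I=[a,b]$. The constants depend only on $b-a$ and on bounds for $A,R,W$, for the ratios of values of $\nu$ on $I$, and for $Q/\nu$ or $\Gamma_I^{-1}$, respectively. The smallness thresholds also depend on $r_I$ and $\omega_I$. Under (A3) and (Jac), all of these can be chosen uniformly for the intervals $I_k$.

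The first lemma uses a quadratic dual function that is centred at a Jacobi field and has one jump in time.

**Lemma 3.** *Let $\mathcal R(Q)\le0$ on $I$, let $(\zeta,\eta)$ be a Jacobi field, and put $m=\|(\zeta,\eta)\|_I$. Consider a process for which $d=\xi-\zeta$ vanishes at $a$. If $m$ and $\|d\|_I$ are small enough, then*

$$\int_I\ell\nu\,dt\ge\Omega_I(\zeta)+\nu(b)\eta(b)^Td(b)+\nu(a)\Big(c\|d\|_I^2-C|d(b)|^2-C\omega_I(Cm)\,m^2\Big).$$

*Proof.* Dividing $\nu,y,Q$ by $\nu(a)$, we may assume $\nu(a)=1$. Put $F=A+RQ/\nu$, choose $\beta\ge2\|F\|_I+\|R/\nu\|_I$, and let $\theta(t)=e^{\beta(t-b)}\le1$. Then

$$\mathcal R(Q-\theta\,\mathrm{Id})=\mathcal R(Q)-\beta\theta\,\mathrm{Id}-\theta(F+F^T)+\theta^2R/\nu\le0.$$

Choose $s\in I$ with $|d(s)|=\|d\|_I$. Let $\tilde Q=Q$ before $s$ and $\tilde Q=Q-\theta\,\mathrm{Id}$ after $s$, and put $\tilde\eta=\eta+\tilde Qd/\nu$. On each of the two subintervals, the Jacobi equations give

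$$\nu\big(\tilde\eta^T\dot\xi-h_2(t,\xi,\tilde\eta)\big)=\frac\nu2(\eta^TR\eta+\zeta^TW\zeta)+\frac d{dt}\Big(\nu\eta^Td+\frac12d^T\tilde Qd\Big)-\frac12d^T\mathcal R(\tilde Q)d .$$

The integral of the right side over $I$ is at least

$$\Omega_I(\zeta)+\nu(b)\eta(b)^Td(b)-C|d(b)|^2+\tfrac12\theta(a)\|d\|_I^2,$$

where the last term comes from the jump at $s$.

Now use (11) with $\tilde\eta$. Since $\|(\xi,\tilde\eta)\|_I\le C\max(m,\|d\|_I)$, replacing $h$ by $h_2$ costs at most

$$C\omega_I(Cm)m^2+C\omega_I(C\|d\|_I)\|d\|_I^2 .$$

For small $\|d\|_I$, the jump term absorbs the second summand. □

The next lemma is a converse estimate.

**Lemma 4.** *Let $I$ be controllable, and let $(\zeta,\eta)$ be a variation with $m=\|(\zeta,\eta)\|_I$ small enough. Then the state equation has a solution $(x,u)$ on $I$, with $u(t)\in U$, such that $\xi=\zeta$ at $a$ and $b$ and*

$$\|\xi-\zeta\|_I\le C\omega_I(2m)\,m,\qquad\Big|\int_I\ell\nu\,dt-\Omega_I(\zeta)\Big|\le C\nu(a)\,\omega_I(2m)\,m^2 .$$

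*Proof.* For $q\in L_1(I;\mathbb R^n)$ define $Gq=(d,\sigma)$ by

$$\sigma=-\Phi(b,\cdot)^T\,\Gamma_I^{-1}\int_I\Phi(b,t)q(t)\,dt,\qquad\dot d=Ad+R\sigma+q,\quad d(a)=0 .$$

Then $d(b)=0$ and $\|Gq\|_I\le C\|q\|_{L_1}$. On the closed ball of radius $m$ in $C(I;\mathbb R^{2n})$, consider the map

$$(d,\sigma)\mapsto G\big[\partial_\eta(h-h_2)(\cdot,\zeta+d,\eta+\sigma)\big].$$

The function in brackets is dominated by $2m\,e(t,2m)$. So the map is continuous, and its image is equicontinuous and lies in the ball of radius $C\omega_I(2m)m\le m$. Schauder's theorem gives a fixed point. The functions $\xi=\zeta+d$ and $\tilde\eta=\eta+\sigma$ then satisfy $\dot\xi=\partial_\eta h(t,\xi,\tilde\eta)$.

Put $x=x^*+\xi$, and let $u(t)$ be a measurable maximizer in $\mathcal H(t,x,y+\nu\tilde\eta)$. The affine function $\eta'\mapsto-f(t,x,u)+(y/\nu+\eta')^Tg(t,x,u)$ touches $\mathcal H(t,x,y+\nu\eta')$ from below at $\eta'=\tilde\eta$. Comparing gradients gives $g(t,x,u)=\dot x^*+\partial_\eta h=\dot x$.

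Equality holds in (11), so $\ell=\tilde\eta^T\partial_\eta h-h$. This differs from $\frac12(\tilde\eta^TR\tilde\eta+\xi^TW\xi)$ by at most $8m^2e(t,2m)$. The bound on $(d,\sigma)$ completes the proof. □

## 6 Necessary and Sufficient Conditions for Local Optimality

### 6.1 Auxiliary Result

In this subsection we assume (A3) and (Jac). All sequences $z=(z_k)_{k\ge0}$ in $\mathbb R^n$ have $z_0=0$. We call $z$ *finite* if it has finite support.

Let $\zeta_z$ be the variation that satisfies $\zeta_z(k\tau)=z_k$ and is a Jacobi field on each $I_k$. Put $E_k(z_k,z_{k+1})=\Omega_{I_k}(\zeta_z)$. By Lemma 2(c), $E_k$ is a quadratic form of norm at most $C\nu_k$. For finite $z\ne0$, Lemma 1 gives

$$E(z):=\sum_kE_k(z_k,z_{k+1})=\Omega(\zeta_z)>0 .$$

Let $z^N$ be the sequence equal to $z$ for $k\le N$ and to zero afterwards. For finite $z$ and $N\ge1$,

$$E(z^N)\le E(z)+C\nu_N|z_N|^2. \tag{12}$$

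To see this, let $\tilde z$ equal $z$ for $k\ge N$ and vanish before. Then $E(\tilde z)\ge0$ and

$$E(z^N)+E(\tilde z)=E(z)+E_{N-1}(0,z_N)+E_N(z_N,0).$$

With a sufficiently large fixed $C_0$, put $\operatorname{err}(z)=\sum_k\nu_k\,\omega(C_0|z_k|)\,|z_k|^2$.

**Lemma 5.** *(a) For a process with $\|\xi\|_\infty$ small enough, let $z_k=\xi(k\tau)$ and $d_k=\|\xi-\zeta_z\|_{I_k}$. Then $\|\xi\|_{I_k}\le C(|z_k|+|z_{k+1}|)+d_k$, and*

$$\underline\Delta\ge\liminf_{N\to\infty}E(z^N)+c\sum_k\nu_kd_k^2-C\operatorname{err}(z). \tag{13}$$

*(b) Let $p\ge2$. For every finite $z$ we have $\int_0^\infty|\zeta_z|^p\nu\,dt\ge c\sum_k\nu_k|z_k|^p$. If $\max_k|z_k|$ is small enough, there is a process that equals $(x^*,u^*)$ for large $t$ and satisfies*

$$\|\xi\|_\infty\le C\max_k|z_k|,\qquad\underline\Delta\le E(z)+C\operatorname{err}(z),\qquad\int_0^\infty|\xi|^p\nu\,dt\ge c\sum_k\nu_k|z_k|^p .$$

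*Proof.* (a) The first bound is Lemma 2(c). For $T\in I_N$, add the estimates of Lemma 3 over $I_0,\dots,I_{N-1}$, noting that $\xi-\zeta_z$ vanishes at all the nodes. By (11) with $\eta=0$, the integral of $\ell\nu$ over $[N\tau,T]$ is at least $-C\nu_N$. Also $E_N(z_N,0)=O(\nu_N)$ and $y(T)^T\xi(T)\to0$. Now (10) gives (13).

(b) Let $b_k=\max(|z_k|,|z_{k+1}|)$. Since $|\dot\zeta_z|\le Cb_k$ on $I_k$, we have $|\zeta_z|\ge3b_k/4$ on a subinterval of $I_k$ of fixed length. This proves the first claim.

Apply Lemma 4 to $\zeta_z$ on each $I_k$ with $b_k>0$, and use $(x^*,u^*)$ on the other intervals. The pieces fit together to form a process, and $\|\xi-\zeta_z\|_{I_k}\le b_k/4$ when $z$ is small. The three estimates follow from this, Lemma 4 and (10). □

### 6.2 The Main Results

The first theorem allows any continuous positive $\nu$ and imposes no transversality or growth condition.

**Theorem 1.** *Assume (A1).*

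*(i) If (Ric) holds, then for every $p>2$ there is a continuous $\delta>0$ such that every process with $|\xi|\le\delta$ satisfies*

$$\underline\Delta\ge\int_0^\infty|\xi|^p\nu\,dt .$$

*(ii) If (A2) holds, then (Jac), (Ric) and optimality of $(x^*,u^*)$ in some tube are equivalent.*

*Proof.* (i) Put $L(T)=\int_0^T(\ell-|\xi|^p)\nu\,dt$ and $m_N=\|\xi\|_{[0,N]}$. Apply Lemma 3 on $[0,N]$ with the zero Jacobi field. Since $p>2$, for each integer $N\ge1$ there are $\varepsilon_N,c_N,C_N>0$ with

$$L(N)\ge c_Nm_N^2-C_N|\xi(N)|^2\qquad\text{if }m_N\le\varepsilon_N. \tag{14}$$

By (11) with $\eta=0$, for each $N\ge0$ there is $K_N>0$ such that, for all sufficiently small $r$,

$$L(T)-L(N)\ge-K_Nr^2\qquad\text{if }N\le T\le N+1\text{ and }\|\xi\|_{[N,N+1]}\le r. \tag{15}$$

The radii $\varepsilon_N$ may tend to zero, so (14) does not by itself provide a tube. We construct numbers $\delta_N>0$, $\alpha_N>0$ and $\beta_N\ge0$ inductively, so that

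$$L(N)\ge\alpha_Nm_N^2-\beta_N|\xi(N)|^2\qquad\text{if }\|\xi\|_{[k,k+1]}\le\delta_k\text{ for all }k<N. \tag{16}$$

For $N=0$ take $\alpha_0=1$ and $\beta_0=0$. Given (16) for $N$, choose $\delta_N\le\varepsilon_{N+1}$ so small that (15) applies with $r=\delta_N$ and

$$(\beta_N+K_N)\delta_N^2+\delta_N\|y\|_{[N,N+1]}\le\min\Big\{\frac{\alpha_N\varepsilon_{N+1}^2}2,\ \frac1{N+1}\Big\}.$$

Suppose $\|\xi\|_{[k,k+1]}\le\delta_k$ for all $k\le N$. If $m_{N+1}\le\varepsilon_{N+1}$, then (14) applies at $N+1$. Otherwise $m_{N+1}=m_N>\varepsilon_{N+1}$, and (15) and (16) give

$$L(N+1)\ge\alpha_Nm_N^2-(\beta_N+K_N)\delta_N^2\ge\tfrac12\alpha_Nm_{N+1}^2 .$$

So (16) holds at $N+1$ with $\alpha_{N+1}=\min(c_{N+1},\alpha_N/2)$ and $\beta_{N+1}=C_{N+1}$.

Take a continuous $\delta>0$ with $\delta\le\delta_N$ on each $[N,N+1]$. For a process in this tube and $T\in[N,N+1]$, relations (10), (15) and (16) yield

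$$\Delta(T)\ge\int_0^T|\xi|^p\nu\,dt-\frac1{N+1}.$$

Letting $T\to\infty$ proves (i).

(ii) By Lemma 1 and (i), it remains to derive (Jac) from optimality. Let $\zeta\in Z$ be supported in a controllable interval $[0,b]$. Apply Lemma 4 to $s\zeta$, and continue the resulting process by $(x^*,u^*)$. For small $s$ it lies in the tube, so $0\le\underline\Delta=s^2\Omega(\zeta)+o(s^2)$. □

*Remark.* The concavity hypothesis of [14, Theorem 3] reads $W>0$. Already for $W\ge0$, the choice $Q=0$ verifies (Ric). Under (A1), part (i) therefore contains that theorem, without its hypotheses on the adjoint.

We turn to the width of the tube. If $h(t,\cdot)$ has Lipschitz second derivatives near $0$, uniformly in $t$, then $\omega(r)=O(r)$, and every $p\in[2,3]$ is allowed below.

**Theorem 2.** *Assume (A1) and (A3). Let $p\ge2$ and $\omega(r)=O(r^{p-2})$.*

*(i) Suppose that (Jac) holds and that $\kappa\ge0$ satisfies*

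$$p\gamma_*+(p-2)\kappa>\rho .$$

*Then there are $c,\varepsilon>0$ such that every process with $0<M:=\sup_te^{\kappa t}|\xi(t)|\le\varepsilon$ satisfies*

$$\underline\Delta\ge c\,M^{2-p}\int_0^\infty|\xi|^p\nu\,dt. \tag{17}$$

*In particular, $(x^*,u^*)$ is optimal in the tube of width $\varepsilon e^{-\kappa t}$.*

*(ii) The following are equivalent:*

- *(a) (Jac) holds and $\gamma_*>\rho/p$.*
- *(b) The conclusion of (i) holds with $\kappa=0$.*

*For $p>2$ they are also equivalent to:*

- *(c) For every $K>0$, the process $(x^*,u^*)$ is optimal in some tube of constant width for the integrand $f-K|x-x^*(t)|^p$.*

*For $p=2$ they are also equivalent to:*

- *(d) There is a $Q$ on $[0,\infty)$ with $|Q|+|\dot Q|\le C\nu$ and $\mathcal R(Q)\le-c\nu\,\mathrm{Id}$ almost everywhere.*

*Proof. Step 1: an inequality for sequences.* Put $\delta_k=e^{-\kappa k\tau}$. Under the hypotheses of (i), we show that for every $M>0$ and every finite $z$ with $|z_k|\le M\delta_k$,

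$$\sum_k\nu_k|z_k|^p\le CM^{p-2}E(z). \tag{18}$$

Choose $\gamma<\gamma_*$ with $p\gamma+(p-2)\kappa>\rho$. If $p=2$, then $\gamma>\rho/2$. If $p>2$, we may and do choose $\gamma<\rho/2$.

Let $\zeta=\zeta_z$, and put $\sigma=\eta-P\zeta/\nu$ on $[\tau,\infty)$. By (6), $\Omega_{I_0}(\zeta)=\frac12z_1^TP(\tau)z_1$. Hence (8) gives

$$2E(z)=\sum_{j\ge1}s_j^2,\qquad s_j:=\Big(\int_{I_j}\sigma^TR\sigma\,\nu\,dt\Big)^{1/2}.$$

Since $\dot\zeta=(A+RP/\nu)\zeta+R\sigma$ and $\zeta$ has bounded support,

$$z_k=-\int_{k\tau}^\infty X(k\tau)X(t)^{-1}R\sigma\,dt\qquad(k\ge1).$$

By (9), therefore,

$$\nu_k^{1/2}|z_k|\le C\sum_{j\ge k}e^{(\rho/2-\gamma)(j-k)\tau}s_j. \tag{19}$$

For $p=2$ the kernel is summable, and Young's convolution inequality gives (18).

Let $p>2$ and $z\ne0$. Let $N\ge0$ be the least index with $\nu_N\delta_N^2M^2\le E(z)$. Then

$$\sum_{k\ge N}\nu_k|z_k|^p\le CM^p\nu_N\delta_N^2\le CM^{p-2}E(z).$$

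If $N\ge1$, minimality and (12) give $E(z^N)\le C\nu_N\delta_N^2M^2$. Apply (19) to $z^N$, for which $s_j=0$ when $j>N$. As $\gamma<\rho/2$, the Cauchy–Schwarz inequality yields

$$|z_k|\le Ce^{-\gamma(N-k)\tau}\big(E(z^N)/\nu_N\big)^{1/2}\le CM\delta_Ne^{-\gamma(N-k)\tau}\qquad(k\le N).$$

Using $\delta_N\le e^{-\kappa(N-k)\tau}$, we obtain

$$\sum_{k<N}\nu_k|z_k|^p\le CM^p\nu_N\delta_N^2\sum_{j\ge1}e^{(\rho-p\gamma-(p-2)\kappa)j\tau}\le CM^{p-2}E(z).$$

This proves (18).

*Step 2: proof of (i).* Put $z_k=\xi(k\tau)$. Applying (18) to each $z^N$ and using (13), we get

$$\underline\Delta\ge cM^{2-p}\sum_k\nu_k|z_k|^p+c\sum_k\nu_kd_k^2-C\operatorname{err}(z).$$

For $p>2$ we have $\operatorname{err}(z)\le C\sum\nu_k|z_k|^p$. For $p=2$ we have $\operatorname{err}(z)\le\omega(C_0M)\sum\nu_k|z_k|^2$. In both cases the first term absorbs the error when $M$ is small. Since $d_k\le CM$, we also have $d_k^2\ge cM^{2-p}d_k^p$. The bound for $\|\xi\|_{I_k}$ in Lemma 5(a) now gives (17).

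In particular, (a) implies (b). For $p>2$, (b) implies (c) on decreasing $\varepsilon$.

*Step 3: necessity of (18).* From now on $\kappa=0$. Assume (c) with $p>2$, or (b) with $p=2$. Then $(x^*,u^*)$ is optimal in a tube, so (Jac) holds by Theorem 1. We test with the processes of Lemma 5(b).

For $p>2$ this gives

$$E(z)\ge(cK-C)\sum_k\nu_k|z_k|^p$$

for all sufficiently small finite $z$. Here $c,C$ do not depend on $K$, and we fix $K$ with $cK-C\ge1$. For $p=2$ it gives

$$E(z)\ge\Big(c-C\omega\big(C_0\max_k|z_k|\big)\Big)\sum_k\nu_k|z_k|^2 .$$

In both cases $\sum\nu_k|z_k|^p\le CE(z)$ whenever $\max|z_k|$ equals a certain fixed small number. By homogeneity, (18) holds.

*Step 4: (Jac) and (18) imply $\gamma_*>\rho/p$.* Let $z_k=X(k\tau)v$ with $v\ne0$, and let $N\ge1$. By (6) and Lemma 2(b),

$$E(z^N)=\tfrac12z_N^TP(N\tau)z_N+E_N(z_N,0)\le C\nu_N|z_N|^2 .$$

Put $M=\max_{k\le N}|z_k|$ and $S_N=\sum_{k\le N}\nu_k|z_k|^p$. Then (18) gives

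$$\nu_NM^p\le S_N\le CM^{p-2}\nu_N|z_N|^2 .$$

Hence $M\le C|z_N|$. It follows that

$$S_N\le C_1\nu_N|z_N|^p=C_1(S_N-S_{N-1}),$$

with $C_1>1$ independent of $v$ and $N$. Setting $\vartheta=1-1/C_1$, we have $S_{N-1}\le\vartheta S_N$. Therefore

$$\nu_k|z_k|^p\le C_1\vartheta^{N-k}\nu_N|z_N|^p\qquad(1\le k\le N).$$

The equation for $X$ has bounded coefficients on $[\tau,\infty)$, so this estimate extends to times between the nodes. Thus $\gamma_*\ge\rho/p+|\log\vartheta|/(p\tau)$, which gives (a).

*Step 5: condition (d).* Let $p=2$. If (d) holds, then (8) gives $\Omega(\zeta)\ge c\int|\zeta|^2\nu\,dt$ on $Z$. So (Jac) holds, and Lemma 5(b) gives (18). Step 4 yields (a).

Conversely, assume (a). For $\zeta\in Z$ with $z_k=\zeta(k\tau)$, formula (6) gives

$$\Omega(\zeta)=E(z)+\sum_k\Omega_{I_k}(\zeta-\zeta_z).$$

By (8), Lemma 2(a) and Gronwall's inequality, the $k$-th summand is at least $c\nu_k\|\zeta-\zeta_z\|_{I_k}^2$. Together with (18) and Lemma 2(c), this shows $\Omega(\zeta)\ge\mu\int|\zeta|^2\nu\,dt$ for some $\mu>0$. Hence (Jac) also holds with $W-2\mu\,\mathrm{Id}$ in place of $W$.

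Lemmas 1 and 2 concern only the accessory problem. They therefore provide solutions $Q_j$ of $\mathcal R(Q_j)=-2\mu\nu\,\mathrm{Id}$ on $[0,j]$, with $|Q_j|\le C\nu$ on $[\tau,j-2\tau]$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $[\tau,\infty)$ to a solution $Q_\infty$. It satisfies $|Q_\infty|+|\dot Q_\infty|\le C\nu$.

Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,\tau]$ and $0$ on $[2\tau,\infty)$, and put $Q=\chi Q_j+(1-\chi)Q_\infty$. Since $Q\mapsto QRQ$ is convex in the matrix order,

$$\mathcal R(Q)\le-2\mu\nu\,\mathrm{Id}+\dot\chi\,(Q_j-Q_\infty).$$

For a sufficiently large $j$ in the subsequence, this gives (d). □

*Remark.* The perturbation in (c) changes $h$ to $h+K|\xi|^p$. It preserves $A,R,W$ and the bound $\omega(r)=O(r^{p-2})$, and for $p=3$ it preserves Lipschitz continuity of the second derivatives. So whenever (a) fails, some problem of the same smoothness and with the same accessory problem has no tube of constant width. In this sense, (a) is the weakest possible second order condition.

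*Remark.* Since $\gamma_*$ is finite, Theorems 1 and 2 have a further consequence when $p>2$. Under the hypotheses of Theorem 2, optimality in any tube, however thin, implies optimality in a tube of exponential width.

For periodic coefficients no condition on $\gamma_*$ has to be checked, and less smoothness suffices. Put

$$\varphi(r)=\frac{r^2}{\log^{2n}(e+1/r)},\qquad\varphi(0)=0 .$$

**Theorem 3.** *Assume (A1) and (A3). Let $A,R,W$ be $\tau$-periodic, and let $\omega(r)=o(|\log r|^{-2n})$. Then (Jac) holds if and only if there are $c,\varepsilon>0$ such that every process with $\|\xi\|_\infty\le\varepsilon$ satisfies*

$$\underline\Delta\ge c\int_0^\infty\varphi(|\xi|)\,\nu\,dt .$$

*Proof.* Necessity of (Jac) follows from Theorem 1. Assume (Jac).

*Step 1: a Hardy inequality.* By periodicity, $E_k=\nu_kE_0$. With $w_k=\nu_k^{1/2}z_k$, we can therefore write

$$E(z)=\sum_k\big(w_k^TDw_k+2w_k^TBw_{k+1}\big)$$

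with constant matrices $D=D^T$ and $B$. By (6), $Bv=-\frac12e^{\rho\tau/2}\eta(0)$, where $(\zeta,\eta)$ is the Jacobi field with $\zeta(0)=0$ and $\zeta(\tau)=v$. If $Bv=0$, this field vanishes and $v=0$. So $B$ is invertible.

The form is shift invariant in $w$, so it is nonnegative on all finitely supported sequences indexed by $\mathbb Z$. Its symbol $\Lambda(\theta)=D+Be^{i\theta}+B^Te^{-i\theta}$ is therefore positive semidefinite. The determinant of $\Lambda$ is a nonnegative trigonometric polynomial of degree $n$, with leading coefficient $\det B\ne0$. By the Fejér–Riesz factorization, it equals $c\prod_{j=1}^n|e^{i\theta}-a_j|^2$ for some $a_j\in\mathbb C$. Since $\Lambda$ is bounded,

$$\Lambda(\theta)\ge c\prod_{j=1}^n|e^{i\theta}-a_j|^2\,\mathrm{Id}.$$

After decreasing $c$, we may replace each $a_j$ off the unit circle by $1$. With $(Sw)_k=w_{k+1}$, Parseval's identity gives $E(z)\ge c\,\|\prod_j(S-a_j)w\|^2_{\ell_2(\mathbb Z)}$.

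Let $v$ be a finitely supported sequence on $\mathbb Z$ that vanishes for $k>N$, and let $|a|=1$ and $s\ge0$. For $k\le N$,

$$\frac{|v_k|}{(N+1-k)^{s+1}}\le\frac1{N+1-k}\sum_{i=k}^N\frac{|v_{i+1}-av_i|}{(N+1-i)^s}.$$

Hardy's inequality [8] states that $\sum_{j\ge1}(j^{-1}\sum_{i\le j}b_i)^2\le4\sum_{j\ge1} b_j^2$ for $b_j\ge0$. We apply it successively with $s=n-1,\dots,0$. For every $z$ vanishing beyond $N$, this gives

$$\sum_{k\le N}\frac{\nu_k|z_k|^2}{(N+1-k)^{2n}}\le CE(z). \tag{20}$$

*Step 2: conclusion.* Let $z\ne0$ be finite with $|z_k|\le1$, and let $N$ be the least index with $\nu_N\le E(z)$. Then $\sum_{k\ge N}\nu_k\varphi(|z_k|)\le C\nu_N$.

If $N\ge1$, minimality and (12) give $E(z^N)\le C\nu_N$. For $k\le N$ and $j=N+1-k$, inequality (20) then implies $|z_k|^2\le Cj^{2n}e^{-\rho\tau j}$. Hence $\log(e+1/|z_k|)\ge cj$. A second use of (20) gives $\sum_{k<N}\nu_k\varphi(|z_k|)\le C\nu_N$. Altogether,

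$$\sum_k\nu_k\varphi(|z_k|)\le CE(z).$$

Insert this estimate in (13). For small $\varepsilon$ the error is absorbed, because $\omega(C_0r)r^2=o(\varphi(r))$. Finally, $\varphi$ is increasing, $\varphi(2r)\le C\varphi(r)$ and $\varphi(r)\le r^2$. Therefore

$$\varphi(\|\xi\|_{I_k})\le C\big(\varphi(|z_k|)+\varphi(|z_{k+1}|)+d_k^2\big),$$

and the assertion follows. □

### 6.3 Examples

In both examples $\nu=e^{-\rho t}$, $U=[-1,1]$, $x_0=0$, and $x^*,u^*,y$ vanish identically.

**Example 1.** This example shows that the exponent in Theorem 2(i) cannot be improved. Let $n=1$, $p>2$, $\gamma<\rho/2$, and

$$g=A(t)x+u,\qquad f=\tfrac12u^2+\tfrac12W(t)x^2-|x|^p,$$

where $(A,W)=(\rho/2,-1)$ on $[0,\pi/2]$ and $(A,W)=(\gamma,0)$ afterwards. Assumptions (A1) and (A3) hold with $R=1$ and $\omega(r)=O(r^{p-2})$. The concavity hypothesis of [14] fails at every time.

With $\zeta=e^{\rho t/2}w$ and $w(0)=0$, Wirtinger's inequality gives

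$$\Omega_{[0,\pi/2]}(\zeta)=\frac12\int_0^{\pi/2}(\dot w^2-w^2)\,dt\ge0 .$$

The integrand of $\Omega$ is nonnegative after $\pi/2$, so (Jac) holds. On $[0,\pi/2]$ we have $X=e^{\rho t/2}\sin t$ and $Y=e^{-\rho t/2}\cos t$. Afterwards $Y=0$, and $X$ is a positive multiple of $e^{\gamma t}$. Thus $\gamma_*=\gamma$. By Theorem 2, the zero process is optimal in a tube of width $\varepsilon e^{-\kappa t}$ whenever $\kappa\ge0$ and $p\gamma+(p-2)\kappa>\rho$.

Now suppose that $\kappa\ge0$ and $p\gamma+(p-2)\kappa<\rho$. Let $\zeta_T=\chi(\cdot-T)X$, where $\chi$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. For large $T$ we have $\Omega(\zeta_T)\le Ce^{(2\gamma-\rho)T}$. Choose $\alpha$ with

$$\max(0,\gamma+\kappa)<\alpha<\frac{\rho-2\gamma}{p-2},$$

and put $x=e^{-\alpha T}\zeta_T$. As $T\to\infty$, both $\sup_te^{\kappa t}|x(t)|$ and $\|u\|_\infty$ tend to zero. On the other hand, for large $T$,

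$$J(x,u)\le Ce^{(2\gamma-\rho-2\alpha)T}-ce^{-p\alpha T}<0 .$$

So no tube of width $\varepsilon e^{-\kappa t}$ works. For $p=3$, there is a tube of constant width if $\gamma>\rho/3$, and there is none if $\gamma<\rho/3$.

For every $\gamma<\rho/2$, the inequality $\mathcal R(Q)\le0$ has no solution on $[0,\infty)$, whatever growth is allowed. Otherwise (8) would give

$$\Omega(\zeta_T)\ge\frac12\int_0^1\nu^{-1}(Y-QX)^2dt .$$

The right side is positive and independent of $T$, whereas $\Omega(\zeta_T)\to0$. Theorems 1 and 2 thus certify extremals that no Riccati inequality on the half-axis can certify.

**Example 2.** This example shows that $o$ cannot be replaced by $O$ in Theorem 3, in any dimension. Consider

$$\dot x_i=\tfrac\rho2x_i+x_{i+1}\quad(1\le i\le n),\qquad x_{n+1}:=u,\qquad f=\tfrac12u^2-K\varphi(|x_1|).$$

Assumptions (A1) and (A3) hold with constant coefficients and $\omega(r)=O(|\log r|^{-2n})$. Since $W=0$, (Jac) holds.

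Take $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/3,2/3]$. Put $w(t)=e^{-\rho T}\chi(t/T)$ and $x_i=e^{\rho t/2}w^{(i-1)}$ for $1\le i\le n+1$. Then $x$ and $u$ tend to zero uniformly as $T\to\infty$. On $[T/3,2T/3]$ we have $x_1\ge e^{-\rho T}$, so for large $T$,

$$J(x,u)\le e^{-2\rho T}\,T^{1-2n}\Big(\frac12\int_0^1|\chi^{(n)}|^2dt-\frac K{3(2\rho)^{2n}}\Big).$$

For large $K$ this is negative. The zero process is then optimal in some tube by Theorem 1, but in no tube of constant width.
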